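\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\intr}{int}

\title{Separate Continuity and Wold's Solvability Axiom:\\ The Size of the Exceptional Set\\ in Two Dimensions and in Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:} Ghosh, Khan and Uyan{\i}k show that a separately continuous weak order is solvable along lines parallel to the coordinate axes. This paper presents three theorems on how far that conclusion extends to other lines and curves, for separately continuous weak orders on open convex subsets of $\R^n$. By Theorem 1, solvability in the plane holds along every curve that avoids a certain countable set, and along every line if the relation is Archimedean; there is an analogue for relations monotone in $n-2$ coordinates. Theorem 2 assumes no monotonicity, and obtains solvability along a generic translate of any curve and along almost every line in any fixed direction. Theorem 3 sets limits to both results. In $\R^3$, one such relation jumps at almost every point in a dense set of directions. For a second, the exceptional lines in one direction have full Hausdorff dimension. A third is Archimedean but not solvable along the diagonal.

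\medskip
\noindent{\it JEL Classification:} C65, D01, D11

\noindent{\it 2020 Mathematics Subject Classification:} 26B05, 28A75, 91B08, 91B16

\noindent{\it Key Words:} separate continuity, Wold-solvability, Archimedean axiom, Nikodym set.

\tableofcontents

\begin{quote}\small
{\it Natura non facit saltum.}\hfill Motto of Marshall's {\it Principles of Economics} (1890)
\end{quote}

\section{Introduction}

Two solvability axioms are at issue in this paper. Each says that in moving from a better alternative to a worse one, we pass through every indifference class in between. The restricted solvability of measurement theory (Krantz, Luce, Suppes and Tversky, 1971) concerns moves in which one attribute changes. Wold's (1943) axiom concerns moves along arbitrary curves, and its weak form concerns moves along straight lines.

Ghosh, Khan and Uyan{\i}k (2022), henceforth GKU, place both axioms among the continuity postulates of economic theory. They prove that a separately continuous weak order is restricted solvable. They also prove that if it is monotone in all coordinates but one, then it is continuous, and so satisfies Wold's axiom, on the interior of a convex order-bounded domain in $\R^n$. Without monotonicity they give a counterexample to Wold's axiom, based on the function of Genocchi and Peano (1884).

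That example is defective at a single point. But a separately continuous function can be discontinuous almost everywhere, even in the plane, and one might expect it to be able to violate Wold's axiom on the same scale. Our question is how large the failure can be. The answer changes abruptly between two attributes and three.

In the plane, Theorem 1 traces every failure of Wold's axiom to a jump point and shows that there are only countably many such points. It also shows that separate continuity and the Archimedean axiom together imply weak Wold-continuity, an implication absent from GKU's diagram. Both statements have versions for relations monotone in all coordinates but two. Theorem 2 finds that a good deal survives in every finite dimension with no monotonicity at all: in each direction, almost every line is solvable. Theorem 3 supplies the counterexamples. The principal one is a separately continuous weak order on $\R^3$ that violates both weak Wold-solvability and the Archimedean axiom {\it at almost every point}.

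Section 2 gives the definitions and the antecedent results, Section 3 the theorems, and Section 4 two applications. Section 5 concludes. Appendix A proves Theorems 1 and 2, and Appendix B constructs the examples that prove Theorem 3.

\section{The Background: Definitions and Antecedents}

\subsection{Solvability and Continuity in the Theory of Choice}

Throughout, $n\ge2$ and $X$ is a non-empty, open and convex subset of $\R^n$. The unit vectors are $e_1,\dots,e_n$, and $\one=(1,\dots,1)$. We write $x\ll y$ if $x_i<y_i$ for all $i$. An {\it axis line} is a line parallel to some $e_i$, and a {\it path} is a continuous map defined on $[0,1]$. ``Null'' and ``almost every'' refer to Lebesgue measure. A set is {\it meager} if it is a countable union of nowhere dense sets, and ``generic'' means outside a meager set.

A {\it weak order} $\succsim$ on $X$ is a complete and transitive relation, with asymmetric part $\succ$ and symmetric part $\sim$. It is {\it separately continuous} if each set $\{x: x\succ z\}$ and each set $\{x: z\succ x\}$ meets every axis line in a relatively open set. It is {\it order dense} if $x\succ y$ implies $x\succ z\succ y$ for some $z$. It is {\it Archimedean} if for all $x\succ y$ and all $z$ there are $\lambda,\mu\in(0,1)$ with $\lambda x+(1-\lambda)z\succ y$ and $x\succ\mu y+(1-\mu)z$. It is {\it weakly monotone in coordinate $i$} if $x+se_i\succsim x$ whenever $s>0$ and both points are in $X$.

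\begin{definition}[Solvability along a path]
The relation $\succsim$ is solvable along a path $\gamma$ in $X$ if $\gamma(a)\succ z\succ\gamma(b)$ implies $\gamma(t)\sim z$ for some $t$ between $a$ and $b$. It is solvable along a line if it is solvable along every segment of that line contained in $X$.
\end{definition}

\noindent Thus $\succsim$ is {\it Wold-solvable} if it is solvable along all injective paths, and {\it weakly Wold-solvable} if it is solvable along all lines. Adding order denseness gives {\it Wold-continuity} and {\it weak Wold-continuity}. Solvability along all axis lines implies restricted solvability.

\begin{definition}[Jumps]
The relation $\succsim$ jumps at $x$ along a path $\gamma$ with $\gamma(0)=x$ if, for some $z\in X$, either $x\succ z\succ\gamma(t)$ for all $t>0$, or $\gamma(t)\succ z\succ x$ for all $t>0$. We then call $x$ a jump point. The jump is in the direction $v$ if $\gamma(t)=x+\varepsilon tv$ for some $\varepsilon>0$.
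\end{definition}

\noindent A jump violates solvability along every initial piece of the path. It is more than a discontinuity, since a discontinuous relation may oscillate through all the intermediate indifference classes.

The existing equivalence theorems impose enough structure to remove every discontinuity. Uyan{\i}k and Khan (2022) use convexity or monotonicity, and GKU use monotonicity in $n-1$ coordinates. Ghosh, Khan and Uyan{\i}k (2026) obtain the equivalences when the relation is monotone on each axis line, in a direction that may depend on the line. The present paper concerns the situation in which discontinuities remain.

\subsection{Separate Continuity in Real Analysis}

The monotonicity theorems for functions are due to Young (1910) and Kruse and Deely (1969); Ciesielski and Miller (2016) survey the subject. Kershner (1943) showed that the discontinuity sets of separately continuous functions are the $F_\sigma$ sets whose projections along the axes are all meager. Such a set can have full measure for every $n\geq2$. Mimna (1997) studies connectedness properties of these functions.

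A map $f$ is {\it quasi-continuous} if, for every open $V$, the interior of $f^{-1}(V)$ is dense in $f^{-1}(V)$. We use the classical facts that a separately continuous real function on $\R^n$ is Borel (Lebesgue, 1905) and quasi-continuous (Kempisty, 1932), and hence continuous at a generic point. We also use the Kuratowski--Ulam theorem, the Jankov--von Neumann selection theorem, and the fact that analytic sets are measurable and have the Baire property; see Kechris (1995). Two of our examples rest on the following results.

\medskip
\noindent{\bf Theorem} (Nikodym, 1927). {\it The unit square has a subset $S$ of measure one such that each point of $S$ lies on a line containing no other point of $S$.}

\medskip
\noindent{\bf Theorem} (a special case of M\'ath\'e, 2017, Theorem 2.3). {\it There is a compact subset of $\R^2$ of Hausdorff dimension $2$ on which $y\mapsto y_1-y_2$ is injective.}

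\section{Main Results}

We begin by giving up one of the monotone coordinates in GKU's Theorem 2. For $n=2$ the monotonicity hypothesis below is vacuous.

\begin{theorem}
Let $\succsim$ be a separately continuous weak order on an open convex set $X\subseteq\R^n$ that is weakly monotone in coordinates $3,\dots,n$.
\begin{enumerate}
\item[\rm(a)] The relation is solvable along every path that contains no jump point, and there is a countable set $E\subseteq\R^2$ such that all jump points lie in $E\times\R^{n-2}$.
\item[\rm(b)] The relation is weakly Wold-continuous if and only if it is Archimedean.
\end{enumerate}
Moreover, for every countable $E\subseteq\R^2$, some such relation on $\R^n$ has exactly $E\times\R^{n-2}$ as its set of jump points.
\end{theorem}

\noindent For $n=2$, the reduction to jumps, and with it part (b), is classical in substance once a separately continuous utility is available. Such a function is of the first Baire class, and Young's criterion for the intermediate value property applies to it along any path; see Bruckner (1978, Chapter II). What part (a) adds is the count of the jump points, by an argument in the spirit of Moore's (1928) theorem on triods and Bagemihl's (1955) theorem on ambiguous points. In part (b) ``weakly'' cannot be dropped: the second Genocchi--Peano function $2x_1x_2^2/(x_1^2+x_2^4)$ is continuous on lines but jumps along a parabola.

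The next result dispenses with monotonicity.

\begin{theorem}
Let $\succsim$ be a separately continuous weak order on an open convex set $X\subseteq\R^n$.
\begin{enumerate}
\item[\rm(a)] For every path $\gamma$ in $\R^n$, the set of $p\in\R^n$ such that $p+\gamma$ lies in $X$ and $\succsim$ is not solvable along $p+\gamma$ is meager.
\item[\rm(b)] For every $d\neq0$, the lines parallel to $d$ along which $\succsim$ is not solvable meet the hyperplane $d^\perp$ in a set that is both null and meager in that hyperplane.
\end{enumerate}
\end{theorem}

\noindent Each exceptional set serves for all indifference classes at once. Note that the theorem cannot be proved by steering clear of discontinuities: when these have full measure, almost every line meets them in a set of full measure.

We now turn to the limits of these results.

\begin{theorem}
Let $n\ge3$. For each of the following properties there is a separately continuous weak order on $\R^n$ that has it and is strictly increasing in coordinates $4,\dots,n$.
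\begin{enumerate}
\item[\rm(a)] At almost every point of $\R^n$, the relation jumps in a dense set of directions.
\item[\rm(b)] The lines parallel to $\one$ along which the relation is not solvable meet $\one^\perp$ in a set of Hausdorff dimension $n-1$.
\item[\rm(c)] The relation is Archimedean but not weakly Wold-solvable.
\end{enumerate}
\end{theorem}

\noindent Parts (a) and (c) show that the number of monotone coordinates in Theorem 1 cannot be reduced. Part (a) also shows that the exceptional set of Theorem 2(b) must depend on the direction, and part (b) that it admits no non-trivial bound on its dimension. In part (a), ``almost every'' cannot be replaced by ``every'' or by ``generic'', because a separately continuous utility is continuous at a generic point. The table summarizes the position for separately continuous weak orders on open convex sets.

\begin{center}\small
\begin{tabular}{c|c|c}
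Coordinates not assumed & Jump points & Archimedean implies\\
monotone & & weakly Wold-continuous\\ \hline
at most one (GKU) & none & yes\\
two & within countably many $(n-2)$-flats & yes\\
three or more & can be almost all points & no
\end{tabular}
\end{center}

\section{Two Applications}

\subsection{Wold's (1943) calibration of preferences}

Wold measures the utility of a bundle by finding an indifferent bundle on the diagonal. When coordinates are states of the world, this is a certainty equivalent. Say that a line {\it calibrates} $\succsim$ if every alternative ranked between two points of the line is indifferent to a point of the line. Theorems 1(b) and 2(b), together with Example 3 in Appendix B, give the following.

\begin{proposition}
A separately continuous weak order on $\R^n$ is calibrated by almost every line parallel to the diagonal. If it is also Archimedean, then the diagonal itself calibrates it when $n=2$, but need not do so when $n=3$.
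\end{proposition}

\subsection{Chew--Karni's (1994) solvability on events}

Regard $\R^n$ as the set of acts on $n$ states. For an event $B\subseteq\{1,\dots,n\}$, let $c_Bf$ pay $c$ on $B$ and agree with $f$ elsewhere. Chew and Karni's axiom, which GKU call stronger restricted solvability, asks that $c_Bf\succsim g\succsim c'_Bf$ imply $g\sim c''_Bf$ for some $c''$.

\begin{proposition}
A separately continuous Archimedean weak order on $\R^n$ satisfies the Chew--Karni axiom if it is weakly monotone in $n-2$ states. For $n\ge3$, monotonicity in $n-3$ states is not enough.
\end{proposition}

\noindent The acts $c_Bf$ lie on a line, so the first claim follows from Theorem 1(b). For the second, take $B=\{1,2,3\}$ and $f=0$ in Example 3, extended to $\R^n$ as at the end of Appendix B.

\section{Concluding Remark}

Separate continuity carries much more of Wold's axiom than restricted solvability records. With two attributes, only countably many points stand between the two postulates. With three, each fixed direction is still solvable along almost every line, but a direction chosen to suit the point may fail almost everywhere. Two questions are left open. We have proved the measure version of Theorem 2 for straight lines only, and do not know whether it holds for the translates of an arbitrary path. And we have treated open domains only.

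\appendix
\section{Proofs of the Results}

The first lemma passes from relations to functions. GKU mention the existence of a separately continuous utility as unresolved. On our domains it is a direct application of the theorem of Eilenberg (1941) and Debreu (1954): a weak order with open strict sections on a connected separable topological space has a continuous utility.

\begin{lemma}\label{utility}
A separately continuous weak order on $X$ has a separately continuous utility $u$ and is order dense. For any such $u$, the set $u(X)$ is an interval, and the following hold.
\begin{enumerate}
\item[\rm(i)] The relation is solvable along $\gamma$ if and only if $u\circ\gamma$ has the intermediate value property.
\item[\rm(ii)] It jumps at $x=\gamma(0)$ along an initial piece of $\gamma$ if and only if $\limsup_{t\downarrow0}u(\gamma(t))<u(x)$ or $\liminf_{t\downarrow0}u(\gamma(t))>u(x)$.
\item[\rm(iii)] It is Archimedean if and only if it has no jump along a segment.
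\end{enumerate}
\end{lemma}

\begin{proof}
Give $X$ the topology whose open sets are those meeting each axis line in a relatively open set. This topology is connected, since any two points of $X$ are joined in $X$ by a finite chain of axis-parallel segments. It is separable, since from any point of an open set we can reach $\Q^n$ within that set by changing one coordinate at a time. Its continuous functions are the separately continuous ones. So $u$ exists and $u(X)$ is an interval, which gives order denseness, (i) and (ii).

A jump along a segment contradicts the Archimedean axiom directly. If there is no such jump, then by (ii)
\[
\liminf_{s\downarrow0}u(x+s(z-x))\le u(x)\le\limsup_{s\downarrow0}u(x+s(z-x))
\]
for all $x,z\in X$, and the axiom follows.
\end{proof}

The {\it $\delta$-cross} at $x$ is the set $\{x+se_i:|s|\le\delta,\ 1\le i\le n\}$. Given a separately continuous $u$ on an open set, let $Y(r,\delta)$ be the set of points whose $\delta$-cross is contained in $\{u\ge r\}$. If $u(x)>r$, then $x\in Y(r,\delta)$ for some rational $\delta>0$. When the domain is $\R^n$, it suffices to test rational $s$, so $Y(r,\delta)$ is Borel.

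\begin{lemma}\label{crossing}
Let $u$ be separately continuous on $X$, let $\gamma$ be a path in $X$, and suppose that $\varphi=u\circ\gamma$ lacks the intermediate value property. After replacing $u$ by $-u$ if necessary, there are $c\in\R$, rationals $r>c$ and $\delta>0$, and an interval $J\subseteq[0,1]$ with the following properties, where $P$ is the boundary of $\{t\in J:\varphi(t)<c\}$ relative to $J$.
\begin{enumerate}
\item[\rm(i)] The set $P$ is non-empty, and $\{t\in P:\gamma(t)\in Y(r,\delta)\}$ is dense in it.
\item[\rm(ii)] We have $\varphi(t)<c$ at some interior point $t$ of $J$.
\item[\rm(iii)] If $t\in J\setminus P$ and $\varphi(t)<c$, then the component of $J\setminus P$ containing $t$ is a non-degenerate interval on which $\varphi<c$, and one of its endpoints is in $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
On some compact interval $J_0$, the function $\varphi$ omits a value $c$ while taking values on both sides of it. The sets $\{\varphi<c\}$ and $\{\varphi>c\}$ then have a common boundary $P_0$ in $J_0$, which is compact and non-empty. If $t\in P_0$ and $\varphi(t)>c$, then $\gamma(t)\in Y(r,\delta)$ for some rationals $r>c$ and $\delta>0$. If $\varphi(t)<c$, the same holds with $-u$ and $-c$ in place of $u$ and $c$. This covers $P_0$ by countably many sets. By Baire's theorem, one of them is dense in a non-empty set $P_0\cap J$, where $J$ is a relatively open subinterval of $J_0$. Since $P=P_0\cap J$, this proves (i).

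If (ii) failed, then $\{t\in J:\varphi(t)<c\}$ would be finite and equal to $P$, contrary to (i). For (iii), the component is relatively open in $J$, and $\varphi<c$ on it because it is connected and misses $P$. It is not all of $J$, so it has an endpoint in $P$.
\end{proof}

\begin{proof}[Proof of Theorem 1]
Let $u$ be as in Lemma \ref{utility}, and write $x=(y,w)\in\R^2\times\R^{n-2}$. On any box contained in $X$, the function $u$ is non-decreasing in $w$.

{\it Step 1: if $x^k\in Y(r,\delta)$ and $x^k\to x\in X$, then $u(x)\ge r$; likewise for $-u$.}
First, $u$ is jointly continuous in $(y_1,w)$ when $y_2$ is fixed. This is the argument of Young and of Kruse and Deely. Given $\varepsilon>0$, change one coordinate at a time to find nearby $w^-\ll w\ll w^+$ such that both $u(y,w^\pm)$ are within $\varepsilon$ of $u(y,w)$. They remain so under small changes of $y_1$, and monotonicity bounds $u$ between them.

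Now replace the second coordinate of $x^k$ by $x_2$. For large $k$ the new point is on the $\delta$-cross at $x^k$, so its utility is at least $r$. These utilities converge to $u(x)$.

{\it Step 2: failures of solvability come from jumps.}
Suppose that $\succsim$ is not solvable along $\gamma$, and apply Lemma \ref{crossing}. By its part (i) and Step 1, $\varphi\ge r$ on $P$. So the point given by (ii) is not in $P$. By (iii), we have $\varphi<c$ on an interval with an endpoint $t^*$ at which $\varphi(t^*)\ge r>c$. Hence $\succsim$ jumps at $\gamma(t^*)$ along a piece of $\gamma$, possibly reversed. This proves the first assertion of (a). Applied to segments, it shows that weak Wold-solvability is equivalent to the absence of jumps along segments. Lemma \ref{utility} then gives (b).

{\it Step 3: the count in the plane.}
Let $f$ be separately continuous on an open subset of $\R^2$. We show that only countably many $y$ are the initial point of a path $\alpha$ with $\limsup_{t\downarrow0}f(\alpha(t))<f(y)$.

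For such a $y$, choose a rational $r$ strictly between these two numbers, and a rational $\delta>0$ such that $f\ge r$ on the $\delta$-cross at $y$. Shorten the path so that $f(\alpha(t))<r$ and $\|\alpha(t)-y\|_\infty<\delta/3$ for all $t\in(0,1]$. Then $\alpha(1)$ is not on the cross, so it differs from $y$ in both coordinates. Choose rationals $q_i$ strictly between $y_i$ and $\alpha_i(1)$ for $i=1,2$. Label $y$ by $r$, $\delta$, $q$ and the signs of the two numbers $q_i-y_i$. There are countably many labels.

Suppose that $y\ne y'$ have the same label, and that $y_i\neq y_i'$. These two numbers lie on the same side of $q_i$; say $y'_i$ is the nearer. The path $\alpha$ belonging to $y$ then has $\alpha_i(t)=y'_i$ for some $t>0$, and
\[
\|\alpha(t)-y'\|_\infty\le\|\alpha(t)-y\|_\infty+\|y-q\|_\infty+\|q-y'\|_\infty<\delta .
\]
So $\alpha(t)$ lies on the $\delta$-cross at $y'$, where $f\ge r$. This contradicts $f(\alpha(t))<r$. Taking $f=\pm u$ proves (a) for $n=2$.

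{\it Step 4: the monotone coordinates.}
Let $(\alpha,\beta)$ be a path from $(y,w)$ with $u(\alpha(t),\beta(t))\le c<u(y,w)$ for $t>0$. Changing one coordinate at a time, choose a nearby rational $w'\ll w$ with $u(y,w')>c$. For small $t>0$ we have $w'\ll\beta(t)$, and so $u(\alpha(t),w')\le c$. Thus $y$ belongs to the countable set that Step 3 gives for $f=u(\cdot,w')$. Jumps of the other kind are treated with $w\ll w'$ and $f=-u(\cdot,w')$. Let $E$ be the union of these sets over all rational $w'$. This proves (a).

{\it Step 5: every countable set occurs.}
Let $g(y)=y_1y_2/(y_1^2+y_2^2)$ with $g(0)=0$, list $E$ as distinct points $b_1,b_2,\dots$, and put
\[
u(y,w)=\sum_k2^{-k}g(y-b_k)+\sum_i w_i .
\]
The series converges uniformly. Hence $u$ is separately continuous, and it is continuous wherever $y\notin E$. At $(b_k,w)$ every term but the $k$th is continuous, and the $k$th jumps in the direction $e_1+e_2$.
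\end{proof}

Step 1 has no counterpart in three dimensions. Two lemmas replace it. The first provides an interval on which $\varphi<c$, and the second shows that such an interval can seldom end at a point of $P$.

\begin{lemma}\label{qc}
Let $u:\R^n\to\R$ be separately continuous and let $\gamma$ be a path. The set of $p$ for which $t\mapsto u(p+\gamma(t))$ is not quasi-continuous is meager and null.
\end{lemma}

\begin{proof}
Let $J$ range over a countable base of intervals of $[0,1]$, and $V$ over a countable base of the target space. A map $\varphi$ from $[0,1]$ to a separable metric space is quasi-continuous if and only if, for all $J$ and $V$,
\begin{equation}\label{test}
\varphi(J)\cap V\ne\emptyset\quad\Longrightarrow\quad\varphi(J')\subseteq\overline V\ \text{ for some basic interval }J'\subseteq J .
\end{equation}

{\it Category.} The set $O=\bigcup_{t\in J}\big(\intr u^{-1}(V)-\gamma(t)\big)$ is open. If $u(p+\gamma(t))\in V$ for some $t\in J$, then $p\in\overline O$ because $u$ is quasi-continuous. If $p\in O$, the conclusion of \eqref{test} holds. So \eqref{test} can fail only on the boundary of $O$, which is nowhere dense.

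{\it Measure.} We use induction on $n\geq 1$, allowing $u$ to take values in any separable metric space $(M,\rho)$; we may assume $\rho\le1$. Such a $u$ is Borel, as is seen by composing it with distance functions. By \eqref{test} the exceptional set is analytic, so Fubini's theorem applies to it. For $n=1$ it is empty.

Let $n>1$. Write $p=(y,z)$ and $\gamma=(\alpha,\beta)$, where $z$ and $\beta$ are the last coordinates. The space $C(\R,M)$ of continuous maps is separable under the metric
\[
\rho^*(h,h')=\int\rho(h(w),h'(w))\,e^{-|w|}\,dw .
\]
By dominated convergence, $y\mapsto u(y,\cdot)$ is a separately continuous map of $\R^{n-1}$ into this space. Apply the induction hypothesis to this map, and to $u(\cdot,q)$ for each rational $q$. It follows that for almost every $y$, the function $g(t,w)=u(y+\alpha(t),w)$ has two properties:
\begin{enumerate}
\item[(A)] the map $t\mapsto g(t,\cdot)$ is quasi-continuous for $\rho^*$;
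\item[(B)] the map $g(\cdot,q)$ is quasi-continuous for each rational $q$.
\end{enumerate}
Fix such a $y$, and fix $J$ and $V$. We must verify \eqref{test} for $\varphi_z(t)=g(t,z+\beta(t))$ and almost every $z$. Consider the closed set
\[
Z=\{z:\ (t,z+\beta(t))\notin\intr g^{-1}(\overline V)\text{ for all }t\in J\}.
\]
If $z\notin Z$, the conclusion of \eqref{test} holds. For almost every $z\in Z$, each neighborhood of $z$ meets $Z$ in positive measure. It suffices to show that $\varphi_z(J)\cap V=\emptyset$ for these $z$.

Suppose instead that $\varphi_z(t_1)\in V$ with $t_1\in J$, and put $w_1=z+\beta(t_1)$. Choose $\eta>0$ such that the open $\eta$-ball about $g(t_1,w)$ lies in $V$ whenever $|w-w_1|<2\eta$. The set $Z'=Z\cap(z-\eta,z+\eta)$ has measure $m>0$. If $|\beta(t)-\beta(t_1)|<\eta$ and $\varphi_{z'}(t)\notin V$ for all $z'\in Z'$, then integration over $Z'+\beta(t)$ gives
\[
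\rho^*\big(g(t,\cdot),g(t_1,\cdot)\big)\ge\eta\, m\,e^{-|w_1|-2\eta}.
\]
By (A), this inequality fails throughout some interval $J'\subseteq J$ on which $|\beta(t)-\beta(t_1)|<\eta$. So for each $t\in J'$ there is $z_t\in Z$ with $g(t,z_t+\beta(t))\in V$.

By continuity in $w$, there is an open interval $Q_t$ with rational endpoints that contains $z_t+\beta(t)$ and satisfies $g(\{t\}\times Q_t)\subseteq V$. By Baire's theorem there is a $Q$ such that $\{t:Q_t=Q\}$ is dense in some open interval $J''\subseteq J'$. By (B), $g(t,q)\in\overline V$ for all $t\in J''$ and all rational $q\in Q$. By continuity in $w$ again, $g(J''\times Q)\subseteq\overline V$. For any $t\in J''$ with $Q_t=Q$, this contradicts $z_t\in Z$.
\end{proof}

\begin{lemma}\label{entry}
Let $u:\R^n\to\R$ be separately continuous, let $\gamma$ be a path, and fix $a\in[0,1)$, $r_0<r$ and $\delta>0$. With $\inf\emptyset=\infty$, define
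\begin{align*}
\tau(p)&=\inf\{t\in[a,1]:u(p+\gamma(t))\ge r_0\},\\
\sigma(p)&=\inf\{t\in[a,1]:p+\gamma(t)\in Y(r,\delta)\}.
\end{align*}
Then $N=\{p:a<\tau(p)=\sigma(p)<\infty\}$ is meager. If $\gamma(t)=td$, it is also null.
\end{lemma}

\begin{proof}
The sets $\{\tau<b\}$ and $\{\sigma<b\}$ are analytic. Hence $\tau$, $\sigma$ and $N$ are measurable, and $N$ has the Baire property. If $q$ lies on the $\delta$-cross at $p$, then $\tau(q)\le\sigma(p)$ by the definition of $Y(r,\delta)$. By symmetry,
\begin{equation}\label{constant}
\tau(p)=\tau(q)\quad\text{whenever $p,q\in N$ differ in one coordinate only, by at most }\delta .
\end{equation}

Suppose that $N$ is not meager. Then it contains a generic point of some open cube $B$ of side less than $\delta$. For generic $(p,q)\in B\times B$, all the points $(q_1,\dots,q_k,p_{k+1},\dots,p_n)$, $0\le k\le n$, are in $N$, and \eqref{constant} gives $\tau(p)=\tau(q)$. By the Kuratowski--Ulam theorem there is a number $t_0$ such that $\tau(q)=t_0$ for generic $q\in B$. Among these we can choose $q\in N$ with $u$ continuous at $q+\gamma(t_0)$. Since $\tau(q)=t_0>a$, continuity gives $u(q+\gamma(t_0))\le r_0$. Since $\sigma(q)=t_0$, it gives $u(q+\gamma(t_0))\ge r$. This is a contradiction.

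Now let $\gamma(t)=td$, and suppose that $N$ is not null. Choose $\eta>0$ and a set $N'\subseteq N$ of finite positive measure on which $\tau>a+\eta$. Translation is continuous in $L^1$, so for all sufficiently small $s\in(0,\eta)$ there is a $p$ with
\[
p+s(d_1e_1+\dots+d_ke_k)\in N'\qquad(k=0,\dots,n).
\]
If also $s\|d\|_\infty\le\delta$, then \eqref{constant} gives $\tau(p+sd)=\tau(p)$. But $p+td=(p+sd)+(t-s)d$ and $\tau(p)-s>a$, so $\tau(p+sd)\le\tau(p)-s$. This is again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem 2]
Let $u$ be as in Lemma \ref{utility}. Choose continuous functions $\chi_k$ with compact support in $X$ such that each compact subset of $X$ lies in some $\{\chi_k=1\}$. Each $\chi_ku$, extended by zero, is separately continuous on $\R^n$, and along any path in $X$ one of them agrees with $u$. So we may assume that $X=\R^n$.

Suppose that $\varphi(t)=u(p+\gamma(t))$ is quasi-continuous but lacks the intermediate value property. Apply Lemma \ref{crossing} to the path $p+\gamma$. By its part (ii) and quasi-continuity, $\varphi<c$ on an open subinterval of $J$, and this subinterval misses $P$. By (iii), $\varphi<c$ on a component $G$ of $J\setminus P$ with an endpoint $t^*\in P$. Reversing $\gamma$ if necessary, assume that $t^*$ is the right endpoint. Choose rationals $a\in G$ and $r_0\in(c,r)$, and define $\tau$ and $\sigma$ as in Lemma \ref{entry}.

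Since $\varphi<c$ on $[a,t^*)$, we have $\tau(p)\ge t^*>a$. By (i) there are times $t$ arbitrarily near $t^*$ with $p+\gamma(t)\in Y(r,\delta)$, so $\sigma(p)\le t^*$. As $\tau\le\sigma$, it follows that $p\in N$.

Only countably many sets $N$ arise, since each is determined by a sign of $u$, an orientation of $\gamma$ and four rationals. Lemmas \ref{qc} and \ref{entry} now prove (a), and show that the exceptional set is also null when $\gamma$ is a linearly parametrized segment. Apply this to the segments $[-kd,kd]$, $k\ge1$. It follows that the union of the exceptional lines parallel to $d$ is null and meager in $\R^n$. The theorems of Fubini and Kuratowski--Ulam give (b).
\end{proof}

\section{Examples}

We construct the three examples of Theorem 3 in $\R^3$ and then extend them to $\R^n$. Each is given by a separately continuous utility.

For a non-empty compact $K\subseteq\R^3$, let $\Gamma(K)$ be the union of the axis lines that meet $K$. If $\pi_i:\R^3\to\R^2$ deletes the $i$th coordinate, then $\Gamma(K)=\bigcup_i\pi_i^{-1}(\pi_iK)$, which is closed. The next lemma is a familiar use of a Urysohn function; compare Banakh and Maslyuchenko (2020, Lemma 6.3).

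\begin{lemma}\label{urysohn}
Let $T$ be compact with $T\cap\Gamma(K)=K$. There is a separately continuous $f:\R^3\to[0,1]$ that is continuous off $K$, equals $1$ on $K$, and equals $0$ on $T\setminus K$.
\end{lemma}

\begin{proof}
Put $f=1$ on $K$, and elsewhere put
\[
f(x)=\frac{\dist(x,T)}{\dist(x,T)+\dist(x,\Gamma(K))}.
\]
This is continuous off $K$, and it is identically $1$ on every axis line that meets $K$.
\end{proof}

To make $f$ jump on a set $K$ of positive measure, we need segments that leave $K$ and avoid its shadow in all three coordinate planes at once. Nikodym's theorem deals with one plane. To combine the three, we first show that in each plane a generic segment will do. Davies (1952) constructed sets accessible along many lines through each point; we derive the form we need from Nikodym's theorem.

\begin{lemma}\label{nikodym}
There is a null Borel set $H\subseteq\R^2$ such that, for every compact $F\subseteq\R^2\setminus H$ and almost every $y\in\R^2$, the set
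\[
D(F,y)=\{v\in\R^2:\ y+sv\notin F\text{ for all }s\in(0,1]\}
\]
is a dense $G_\delta$.
\end{lemma}

\begin{proof}
Let $S$ be Nikodym's set, and let $H_0$ be a null Borel set containing $[0,1]^2\setminus S$. For each $y\in S_0=S\cap(0,1)^2$ there is $v\ne0$ with $y+(0,1]v\subseteq H_0$. Let $H$ be the union of the images of $H_0$ under all invertible affine maps with rational coefficients.

For each $k$, the pairs $(y,v)$ such that $y+[1/k,1]v$ misses $F$ form an open set. Hence $\{(y,v):v\in D(F,y)\}$ is a $G_\delta$. Fix an open disc $V$. The set $A_V=\{y:D(F,y)\cap V\ne\emptyset\}$ is analytic, and it contains
\[
B_V=\{y:\ y+(0,1]v\subseteq H\text{ for some }v\in V\}.
\]
Every non-zero vector is carried into $V$ by some invertible rational matrix. So $S_0$ is covered by countably many linear images of $B_V$, and $B_V$ is not null. Also $B_V$ is invariant under translation by $\Q^2$. Therefore $\bigcap_{q\in\Q^2}(A_V+q)$ is measurable, invariant under $\Q^2$, and not null. By the Lebesgue density theorem its complement is null, and so is that of $A_V$. Now let $V$ range over a countable base.
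\end{proof}

\noindent{\bf Example 1: jumps almost everywhere.}
Call a compact set $K\subseteq\R^3$ {\it good} if it has positive measure and there is a separately continuous $f_K:\R^3\to[0,1]$ with these properties: it is continuous off $K$; it equals $1$ on $K$; and for each $x\in K$ there is a dense set of $v$ such that $f_K(x+sv)=0$ for all small $s>0$. We claim that every set of positive measure contains a good set.

The sets $\pi_i^{-1}(H)$ are null, so the given set contains a compact $K_0$ of positive measure that avoids all three. For $x\in K_0$ let
\[
D(x)=\bigcap_{i=1}^3\pi_i^{-1}\big(D(\pi_iK_0,\pi_ix)\big)=\{v\in\R^3:\ x+(0,1]v\text{ misses }\Gamma(K_0)\}.
\]
By Lemma \ref{nikodym}, for almost every $x\in K_0$ this is an intersection of three dense $G_\delta$ sets, and is therefore dense. The graph of $D$ is Borel.

Let $V_1,V_2,\dots$ be a base of open balls in $\R^3$. The Jankov--von Neumann theorem gives measurable selections $v_k(x)\in D(x)\cap V_k$, defined almost everywhere on $K_0$. By Lusin's theorem there is a compact $K\subseteq K_0$ of positive measure on which all the $v_k$ are defined and continuous. Choose $\varepsilon_k\in(0,1]$ with $\varepsilon_k\sup_{v\in V_k}|v|\to0$, and put
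\[
T=\bigcup_k\{x+sv_k(x):x\in K,\ 0\le s\le\varepsilon_k\}.
\]
The sets in this union are compact, contain $K$, and shrink to $K$, so $T$ is compact. The points with $s>0$ lie outside $\Gamma(K_0)$, so $T\cap\Gamma(K)=K$. Lemma \ref{urysohn} now shows that $K$ is good.

A maximal disjoint family of good sets $K_1,K_2,\dots$ is countable, and by the claim it covers almost all of $\R^3$. Let $u=\sum_j2^{-j}f_{K_j}$. The series converges uniformly, so $u$ is separately continuous. At $x\in K_j$ every term but the $j$th is continuous. Hence, for a dense set of $v$,
\[
\lim_{s\downarrow0}u(x+sv)=u(x)-2^{-j}.
\]
This proves Theorem 3(a) for $n=3$. \hfill$\square$

\bigskip
\noindent{\bf Example 2: full dimension in one direction.}
Let $F\subseteq\R^2$ be the set in M\'ath\'e's theorem, and put $K=F\times\{0\}$ and $T=K+[0,1]\one$. Suppose that $(y,0)+s\one=(y',0)+\lambda e_i$ with $y,y'\in F$. If $i\le2$, the third coordinate gives $s=0$. If $i=3$, then $y_1-y_2=y'_1-y'_2$, so $y=y'$ and again $s=0$. Thus $T\cap\Gamma(K)=K$. The function $u$ given by Lemma \ref{urysohn} jumps in the direction $\one$ at every point of $K$. Projection along $\one$ is a linear isomorphism from $\{x_3=0\}$ onto $\one^\perp$, and so preserves dimension. This proves Theorem 3(b) for $n=3$. \hfill$\square$

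\bigskip
\noindent{\bf Example 3: an Archimedean relation that is not solvable along the diagonal.}
Lebesgue (1905) showed that every function of the second Baire class is the restriction to the diagonal of a separately continuous function on $\R^3$. A two-valued restriction is therefore not new. The task here is to obtain one without creating a jump along any segment.

Let $C$ be the middle-thirds Cantor set. Choose a dense subset $A=\{a_1,a_2,\dots\}$ of $C$, with the $a_k$ distinct and none an endpoint of a component of $\R\setminus C$. Each $a\in A$ is a limit of points of $A$ from both sides. Moreover, $a$ lies infinitely often in the left third, and infinitely often in the right third, of the construction interval containing it. The midpoints $t$ of these intervals approach $a$ from both sides and satisfy
\begin{equation}\label{porous}
\dist(t,C)\ge|t-a|/3 .
\end{equation}
Let $\rho_1=1$ and $\rho_k=\min_{i<j\le k}|a_i-a_j|$ for $k\geq 2$, so that $\rho_k\downarrow0$. Let $L=\R\one$ and $C_2=\{(c,c):c\in C\}$. Define
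\begin{align*}
\theta_k(x)&=\max\{0,\ 1-|x-a_k\one|/\rho_k^3\},\\
\kappa_k(x)&=\min\{1,\ \dist(x,L)/|x-a_k\one|^2\},\\
q_k(y)&=\min\{1,\ \dist(y,C_2)/|y-(a_k,a_k)|^2\}\qquad(y\in\R^2),
\end{align*}
where $\kappa_k$ and $q_k$ are given the value $1$ at their {\it centers} $a_k\one$ and $(a_k,a_k)$. Put
\[
f_k(x)=\theta_k(x)\,\kappa_k(x)\prod_{i<j}q_k(x_i,x_j),\qquad u=\sup_kf_k .
\]
We use three observations.
\begin{enumerate}
\item[(O1)] The functions $\kappa_k$ and $q_k$ are continuous except at their centers. On a non-diagonal ray from the center they equal $1$ near the center, because the numerator is at least linear in the distance and the denominator is quadratic.
\item[(O2)] On each of the two diagonal rays from its center, $q_k$ equals $1$ at points arbitrarily near the center. This follows from \eqref{porous}.
\item[(O3)] On a set at positive distance from $C\one$, all but finitely many $f_k$ vanish.
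\end{enumerate}

{\it Separate continuity.} By (O1), each $f_k$ is separately continuous. Consider an axis line, and let $y\in\R^2$ be its pair of fixed coordinates. If $y\notin C_2$, then (O3) applies to the line. If $y\in C_2$, then $q_k(y)=0$ for all but at most one $k$. In either case $u$ is, on that line, the maximum of finitely many continuous functions.

{\it Failure of solvability.} Because of the factors $\kappa_k$, we have $u(t\one)=1$ for $t\in A$ and $u(t\one)=0$ otherwise. By Lemma \ref{utility}(i), the relation is not solvable along $L$.

{\it The Archimedean axiom.} By Lemma \ref{utility}, it suffices to show that
\begin{equation}\label{young}
\text{for all $x$ and $v$ there are $s_j\downarrow0$ with }u(x+s_jv)\to u(x).
\end{equation}
We may assume $v\ne0$. There are four cases.

(1) Let $x\notin C\one$. By (O3), only finitely many $f_k$ matter near $x$. All their factors are continuous at $x$, with at most one exception, namely a factor $q_k(x_i,x_j)$ with $x_i=x_j=a_k$. That factor equals $1$ at $x$. It is constant on the ray if $v_i=v_j=0$, and otherwise (O1) or (O2) shows that it equals $1$ at points of the ray tending to $x$. These points give \eqref{young}.

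(2) Let $x=t\one$ with $t\in C$, and $v\in L$. Whichever of $A$ and $\R\setminus A$ contains $t$ accumulates at $t$ from both sides. This gives \eqref{young}.

(3) Let $x=a_k\one$ and $v\notin L$. At most one pair $i<j$ has $v_i=v_j$. By (O1), the factor $\kappa_k$ and the factors $q_k$ of all other pairs equal $1$ on the ray near $x$. The remaining factor $q_k$, if there is one, is treated as in case (1). Since $\theta_k$ is continuous and $\theta_k(x)=1$, we get $f_k\to1$ along a sequence on the ray. As $f_k\le u\le1=u(x)$, this gives \eqref{young}.

(4) Let $x=t\one$ with $t\in C\setminus A$, and $v\notin L$. Then $u(x)=0$. Scale $v$ so that $\dist(v,L)=1$. For infinitely many $m$, the point $a_m$ is nearer to $t$ than all of $a_1,\dots,a_{m-1}$. For such $m$ let $x^m=x+\rho_m^3v$, so that $\dist(x^m,L)=\rho_m^3$. If $k\ge m$, then $\rho_k\le\rho_m$ and $\theta_k(x^m)=0$. If $k<m$, then $\rho_m\le|a_k-a_m|\le2|t-a_k|$. Hence, for large $m$ and all $k<m$,
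\[
|x^m-a_k\one|\ge\tfrac{\sqrt3}{2}\rho_m-\rho_m^3|v|\ge\tfrac12\rho_m ,
\]
and so $\kappa_k(x^m)\le4\rho_m$. Therefore $u(x^m)\le4\rho_m\to0$.

This proves Theorem 3(c) for $n=3$. \hfill$\square$

\begin{proof}[Proof of Theorem 3 for $n>3$]
In each example use the utility $u(x_1,x_2,x_3)+x_4+\dots+x_n$. It is separately continuous and strictly increasing in the added coordinates. In Examples 1 and 2, it jumps at $x$ in the direction $v$ whenever $u$ jumps at $(x_1,x_2,x_3)$ in the direction $(v_1,v_2,v_3)$. This gives (a). It also gives (b), because $F\times\{0\}\times\R^{n-3}$ has dimension $n-1$ and lies in a hyperplane transversal to $\one$. In Example 3, property \eqref{young} survives the addition of a continuous function, and solvability still fails along $\{(t,t,t,0,\dots,0):t\in\R\}$. This gives (c).
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
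\item Bagemihl, F. (1955): ``Curvilinear cluster sets of arbitrary functions,'' {\it Proceedings of the National Academy of Sciences}, 41, 379--382.
\item Banakh, T., and O. Maslyuchenko (2020): ``Linearly continuous functions and $F_\sigma$-measurability,'' {\it European Journal of Mathematics}, 6; arXiv:1905.04575.
\item Bruckner, A. M. (1978): {\it Differentiation of Real Functions}. Springer.
\item Chew, S. H., and E. Karni (1994): ``Choquet expected utility with a finite state space: Commutativity and act-independence,'' {\it Journal of Economic Theory}, 62, 469--479.
\item Ciesielski, K. C., and D. Miller (2016): ``A continuous tale on continuous and separately continuous functions,'' {\it Real Analysis Exchange}, 41, 19--54.
\item Davies, R. O. (1952): ``On accessibility of plane sets and differentiation of functions of two real variables,'' {\it Proceedings of the Cambridge Philosophical Society}, 48, 215--232.
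\item Debreu, G. (1954): ``Representation of a preference ordering by a numerical function,'' in {\it Decision Processes}, 159--165. Wiley.
\item Eilenberg, S. (1941): ``Ordered topological spaces,'' {\it American Journal of Mathematics}, 63, 39--45.
\item Genocchi, A., and G. Peano (1884): {\it Calcolo differenziale e principii di calcolo integrale}. Bocca.
\item Ghosh, A., M. A. Khan, and M. Uyan{\i}k (2022): ``Continuity postulates and solvability axioms in economic theory and in mathematical psychology: A consolidation of the theory of individual choice,'' arXiv:2202.08415.
\item Ghosh, A., M. A. Khan, and M. Uyan{\i}k (2026): ``On continuity of separately convex preferences and correspondences,'' arXiv:2310.00531, version of December 2026.
\item Kechris, A. S. (1995): {\it Classical Descriptive Set Theory}. Springer.
\item Kempisty, S. (1932): ``Sur les fonctions quasicontinues,'' {\it Fundamenta Mathematicae}, 19, 184--197.
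\item Kershner, R. (1943): ``The continuity of functions of many variables,'' {\it Transactions of the American Mathematical Society}, 53, 83--100.
\item Krantz, D. H., R. D. Luce, P. Suppes, and A. Tversky (1971): {\it Foundations of Measurement}, Vol. I. Academic Press.
\item Kruse, R. L., and J. J. Deely (1969): ``Joint continuity of monotonic functions,'' {\it American Mathematical Monthly}, 76, 74--76.
\item Lebesgue, H. (1905): ``Sur les fonctions repr\'esentables analytiquement,'' {\it Journal de Math\'ematiques Pures et Appliqu\'ees} (6), 1, 139--216.
\item M\'ath\'e, A. (2017): ``Sets of large dimension not containing polynomial configurations,'' {\it Advances in Mathematics}, 316; arXiv:1201.0548.
\item Mimna, R. A. (1997): ``A note on separate continuity and connectivity properties,'' {\it Mathematica Bohemica}, 122(1).
\item Moore, R. L. (1928): ``Concerning triods in the plane and the junction points of plane continua,'' {\it Proceedings of the National Academy of Sciences}, 14, 85--88.
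\item Nikodym, O. (1927): ``Sur la mesure des ensembles plans dont tous les points sont rectilin\'eairement accessibles,'' {\it Fundamenta Mathematicae}, 10, 116--168.
\item Uyan{\i}k, M., and M. A. Khan (2022): ``The continuity postulate in economic theory: A deconstruction and an integration,'' {\it Journal of Mathematical Economics}, 101; arXiv:2108.11736.
\item Wold, H. (1943--44): ``A synthesis of pure demand analysis, I--III,'' {\it Skandinavisk Aktuarietidskrift}, 26--27.
\item Young, W. H. (1910): ``A note on monotone functions,'' {\it Quarterly Journal of Pure and Applied Mathematics}, 41, 79--87.
\end{list}

\end{document}
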